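# When Does an Influence Function Survive Stratified Randomization? A Sharp Stability Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators for clinical trials are usually studied under simple randomization and then used under stratified randomization. For several classes of estimators, the influence function is known to be the same under both. We ask when this is true of an arbitrary estimator. It can fail for estimators assembled from standard parts, and we give an exact criterion that is checked under simple randomization alone.

Let $G(t)$ bound the probability that switching one participant's arm moves the estimate by more than $t/n$. All asymptotically linear estimators that obey this bound, up to constants, keep their influence functions if and only if $\int_0^\infty G(t)^{1/q}dt<\infty$. Here $q$ is the number of balance constraints that the design enforces. It is the number of strata for permuted blocks and the biased coin, but only the number of linearly independent margins for minimization. Estimators computed from a single arm, such as the Kaplan–Meier estimator, need no stability condition. We also prove a finite-sample inequality for any number of strata of any sizes, whose dependence on the number of strata is optimal.

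## 1 Introduction

Guidance for confirmatory trials asks that the factors used to stratify the randomization be taken into account in the analysis (ICH, 1998). The large-sample theory of most estimators, however, is first developed for independent, identically distributed (i.i.d.) data, which is what simple randomization produces. Stratified permuted blocks (Zelen, 1974), the biased coin applied within strata (Efron, 1971) and minimization (Pocock and Simon, 1975) all make the data dependent. A trialist who uses one of these designs needs to know whether the existing theory still applies.

Wang, Susukida, Mojtabai, Amin-Esmaeili and Rosenblum (2023), building on Bugni, Canay and Shaikh (2018), answered this question for smooth M-estimators and the Kaplan–Meier estimator. Under stratified and biased-coin randomization these estimators keep their influence functions, so only the variance formula changes. Wang et al. conjectured the same for covariate-adjusted survival curves, and they left small strata for future work.

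Their conclusion has since been extended one class at a time. It now covers augmented estimators (Bannick et al., 2025), cross-fitted estimators (Rafi, 2023; Wang and Li, 2024), several survival estimators (Kim et al., 2026; Zhai and Hu, 2026), and empirical likelihood estimators (Lou et al., 2026). Each proof uses the form of the estimator to control its remainder under the dependent design. Z. Zhang (2024) summarizes the earlier part of this literature by saying that asymptotic linearity "typically" carries over.

To our knowledge, nobody has asked which property of an estimator makes it carry over. Some property is needed, because a stratified trial produces data so well balanced that simple randomization would almost never produce them. A limit theorem under simple randomization says nothing about such data.

We show that the relevant property is the tail of the estimator's sensitivity to switching one participant's arm. We determine exactly how light this tail must be. In particular, it suffices that the sensitivity have more moments than the design has balance constraints. The result assumes no estimating equation, differentiability, Donsker condition or sample splitting. It also assumes no rate for the remainder, so a published i.i.d. expansion can be used as it stands.

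The proofs draw on several ideas from other fields. The threshold is a statistical counterpart of Morrey's inequality and of its endpoint form due to Stein (1981). Equicontinuity is a classical route from unconditional to conditional limit theorems (Sweeting, 1989), and the case of a single constraint resembles de-Poissonization by add-one costs (Penrose and Yukich, 2001). Our random paths come from the Pólya urn construction of Levin and Peres (2010). The weights in our finite-sample inequality are related to the semigroup identity of Ivanisvili, van Handel and Volberg (2020).

Section 2 describes two estimators that lose their influence functions. Section 3 gives definitions and assumptions, and Section 4 gives the main result. Section 5 contains examples. Section 6 treats estimators computed from one arm, and Section 7 treats many or small strata. Section 8 discusses recommendations and limitations. Proofs are in the Supplementary Material.

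## 2 Two estimators that fail under stratified randomization

Consider $n$ participants in $K$ strata, with target treatment probability $\pi$. Participant $i$ has arm $A_i\in\{0,1\}$, stratum $S_i$, baseline variables $X_i$ and outcome $Y_i$. Let $\nu_s$ be the size of stratum $s$, and define the imbalances
$$D_s=\sum_{i:S_i=s}(A_i-\pi),\qquad \chi^2=\sum_{s:\nu_s>0}\frac{D_s^2}{\nu_s\pi(1-\pi)}.$$
In this section $\pi=1/2$, the strata are equally likely, and stratified randomization uses blocks of size two.

### 2.1 Shrinkage of estimated treatment probabilities

Fix $K\ge3$. Estimate the treatment probability in each stratum by the James–Stein rule
$$\hat\pi_s=\frac12+\Big(1-\frac{K-2}{\chi^2}\Big)\frac{D_s}{\nu_s},$$
truncated to $[0.1,0.9]$ and set to $1/2$ when undefined. Use it in the augmented estimator
$$\frac1n\sum_{i=1}^n\Big\{\mu_1(X_i)-\mu_0(X_i)+\frac{A_i\varepsilon_i}{\hat\pi_{S_i}}-\frac{(1-A_i)\varepsilon_i}{1-\hat\pi_{S_i}}\Big\},\qquad \varepsilon_i=Y_i-\mu_{A_i}(X_i).$$
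For simplicity, let $\mu_0,\mu_1$ be the true outcome regressions and let the residual variance be constant and positive.

Under simple randomization, $\chi^2$ has a chi-squared limit, so $\hat\pi_s\to1/2$ in probability. The estimator is then asymptotically linear with the efficient influence function.

Under stratified randomization with $n$ odd, some number $J\ge1$ of strata have $|D_s|=1/2$ and the rest have $D_s=0$. In those $J$ strata, before truncation,
$$|\hat\pi_s-1/2|=\frac{K-2}{2J}+o_p(1)\ge\frac16+o_p(1).$$
The residuals receive the wrong weights, and the expansion fails. Since $x^{-2}+(1-x)^{-2}>8$ for $x\ne1/2$, stratification increases the variance.

### 2.2 Leave-one-out adjustment with many strata

Let $K=o(n)$ and $Y_i=A_i+\varepsilon_i$, where the errors are i.i.d., bounded, centered and independent of arms and strata. The treatment effect is 1. Put $\sigma_i=2A_i-1$. Let $\bar Y_{-i}$ be the mean outcome of the other members of participant $i$'s stratum, or $1/2$ if there are none. In the spirit of Wu and Gagnon-Bartsch (2018), consider
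$$\hat\Delta_n=\frac2n\sum_{i=1}^n\sigma_i(Y_i-\bar Y_{-i}).$$
With $x_i=2D_{S_i}-\sigma_i$, direct calculation gives
$$\sqrt n(\hat\Delta_n-1)-\frac2{\sqrt n}\sum_i\sigma_i\varepsilon_i=\frac1{\sqrt n}\sum_s\frac{\nu_s-4D_s^2}{\nu_s-1}-\frac2{\sqrt n}\sum_i\frac{\varepsilon_ix_i}{\nu_{S_i}-1}.\tag{1}$$
The sums on the right run over strata with $\nu_s\ge2$. Over those strata,
$$\sum_i x_i^2/(\nu_{S_i}-1)^2\le 8\chi^2+4K.\tag{2}$$
The last term of (1) therefore has mean zero and variance $O(K/n)$ under either design.

Under simple randomization, the first term on the right has mean zero and variance at most $4K/n$. The estimator is exactly unbiased and asymptotically linear. Under stratified randomization, every summand of that term is at least 1, so the term is at least $(1+o_p(1))K/\sqrt n$. If $K/\sqrt n\to\infty$, the estimator is not even root-$n$ consistent.

## 3 Definitions and assumptions

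### 3.1 Data generating distributions

Let $W_i$ contain participant $i$'s baseline variables and all potential outcomes, including potential missingness indicators or censoring times. The observed record is $O_i=o(A_i,W_i)$. It includes $A_i$ and $S_i\in\{1,\dots,K\}$, and is otherwise arbitrary. Write $\mathbf A=(A_1,\dots,A_n)$ and $\mathbf S=(S_1,\dots,S_n)$.

**Assumption 1.** (i) The $W_i$ are i.i.d. (ii) $\mathbf A$ is conditionally independent of $(W_1,\dots,W_n)$ given $\mathbf S$.

We write $P$ and $E$ for probability and expectation under the design actually used. We write $P_0$ and $E_0$ for simple randomization, in which the $A_i$ are independent Bernoulli$(\pi)$ draws. Let $\pi_1=\pi$ and $\pi_0=1-\pi$, with $0<\pi<1$. In Sections 3–6, $K$ and the distribution of $W$ are fixed, and $p_s=P(S=s)>0$ for each $s$. The letters $C$ and $c$ denote positive constants that may change from line to line.

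### 3.2 Randomization procedures and their balance constraints

*Stratified randomization* uses permuted blocks of a fixed size within each stratum. *Biased-coin randomization* has $\pi=1/2$. It assigns each participant, with probability $\lambda\in(1/2,1]$, to the arm that is behind in that participant's stratum.

For *minimization*, $\pi=1/2$ and the strata are all combinations of $J$ factors with $L_1,\dots,L_J$ levels. Let $m_{jl}$ be the number of treated minus the number of controls at level $l$ of factor $j$. Each participant is assigned, with probability $\lambda\in(1/2,1)$, to the arm that makes $\sum_{j,l}\omega_jm_{jl}^2$ smaller. The weights $\omega_j$ are fixed and positive. In the last two procedures, ties are settled by a fair coin.

Let $N=(N_{as})$ be the $2\times K$ table of counts by arm and stratum, and let $D=(D_1,\dots,D_K)^t$. Under simple randomization, $N$ fluctuates on the scale $\sqrt n$ in $2K-1$ directions. The following definition says that a design freezes $q$ of these directions and leaves the others spread out.

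**Definition 1.** A design *enforces $q$ constraints*, $1\le q\le K$, if there is a $q\times K$ matrix $B$ of rank $q$ with the following property. For every $\eta>0$, there are a constant $C$ and events $\mathcal G_n$ determined by $(\mathbf A,\mathbf S)$, with $\liminf P(\mathcal G_n)\ge1-\eta$, such that:

(i) on $\mathcal G_n$, $\|BD\|\le C$ and $|N_{as}-n\pi_ap_s|\le C\sqrt n$ for all $a,s$;

(ii) $P(N=x,\mathcal G_n)\le Cn^{-(2K-1-q)/2}$ for every table $x$.

**Proposition 1.** Stratified and biased-coin randomization enforce $q=K$ constraints. Minimization enforces $q=1+\sum_j(L_j-1)$ constraints. Under all three, $\sum_sD_s=O_p(1)$.

### 3.3 Estimators and their sensitivity

An estimator $\hat\Delta_n$ is any symmetric measurable function of $O_1,\dots,O_n$. Random sample splits are allowed, since they can be generated from independent uniform variables appended to the records. The estimator is *asymptotically linear* for $\Delta^*$, with influence function $IF$, if
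$$R_n:=\sqrt n(\hat\Delta_n-\Delta^*)-\frac1{\sqrt n}\sum_{i=1}^nIF(O_i)\to0\quad\text{in probability},\tag{3}$$
where $E_0\,IF(O)=0$ and $\tilde V=E_0\,IF(O)^2<\infty$.

For a statistic $T$, let $\nabla_iT$ be its value with record $i$ set to $o(1,W_i)$, minus its value with record $i$ set to $o(0,W_i)$. The *sensitivity* of the estimator is
$$Z_n=\min\{n|\nabla_1\hat\Delta_n|,\ \sqrt n\}.$$
For the sample mean of a bounded function, $Z_n$ is bounded.

**Definition 2.** Let $G:[0,\infty)\to[0,1]$ be nonincreasing, with $G(1)>0$. An estimator is *$G$-stable* if, for some $C$,
$$P_0(Z_n>t)\le C\,G(t/C)\quad\text{for all } n \text{ and all } t\ge0.$$

This condition concerns simple randomization only. It follows from the same bound for the usual operation of replacing $O_1$ by an independent copy. To see this, compare each $o(a,W_1)$ with that copy, and note that the law of $o(a,W_1)$ has density at most $1/\pi_a$ with respect to the law of $O_1$.

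## 4 Main result

**Theorem 1.** Suppose that Assumption 1 holds and that the design enforces $q$ constraints.

(a) If
$$\int_0^\infty G(t)^{1/q}\,dt<\infty,\tag{4}$$
then every $G$-stable estimator that satisfies (3) under simple randomization also satisfies (3) under the design, with the same influence function.

(b) If the integral diverges, then for every $G$-stable estimator $\hat\Delta_n$ there is a $G$-stable estimator $\check\Delta_n$ such that $P_0(\check\Delta_n=\hat\Delta_n)\to1$, while $\sqrt n(\check\Delta_n-\hat\Delta_n)\to\infty$ in probability under the design.

In part (b), take $\hat\Delta_n$ to be the sample mean of a bounded function. Then $\check\Delta_n$ is asymptotically linear under simple randomization, but is not root-$n$ consistent under the design. Condition (4) is therefore necessary and sufficient for the whole class to keep its influence functions.

**Corollary 1.** In the setting of Theorem 1, suppose that (3) holds under simple randomization and that $\sup_nE_0Z_n^r<\infty$ for some $r>q$. Then (3) holds under the design. Under stratified or biased-coin randomization, moreover, $\sqrt n(\hat\Delta_n-\Delta^*)$ converges in distribution to $N(0,V)$, where
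$$V=\tilde V-\frac{1}{\pi(1-\pi)}E_0\big[E_0\{(A-\pi)IF(O)\mid S\}^2\big].\tag{5}$$
For every $q\ge2$, these conclusions can fail when $r=q$.

Formula (5) is that of Wang et al. (2023). The corollary extends it from M-estimators to all asymptotically linear estimators with enough sensitivity moments.

The second-moment bound familiar from the jackknife and the Efron–Stein inequality suffices for a trial with one stratum, but not for a trial with two. Minimization is usually regarded as the hardest of the three designs to analyze, yet it demands the least of the estimator. With five binary factors, the critical moment is 32 under stratified randomization and 6 under minimization.

Part (a) has two immediate extensions. First, its proof applies to function-valued estimators, with the supremum norm in place of the absolute value, provided that the suprema are measurable and $E_0\|IF\|<\infty$. Second, taking $IF=0$ gives a result for any symmetric statistic $T_n$ that tends to zero under simple randomization. It also tends to zero under the design if $\sqrt n\,|\nabla_1T_n|$ has a bounded moment of order greater than $q$. This applies, for example, to the error of a variance estimator.

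The proof has three steps. First, the law of the remainder given the table $N$ is the same under every design. The expected size of the remainder is thus a single function $g$ of the table. Simple randomization tells us that $g$ is small on average, but the design evaluates $g$ near a subspace of codimension $q$, which has probability of order $n^{-q/2}$.

Second, we leave that subspace by switching controls to treatment one at a time, choosing the strata from a Pólya urn. After a small multiple of $\sqrt n$ switches, the table is typical enough for $g$ to be small.

Third, the urn spreads the path so evenly that it makes only $O(\sqrt n\,\delta^{1/q})$ expected visits to any set of tables of probability $\delta$. Applying this to the tables where the sensitivity exceeds $t$, and integrating over $t$, produces (4).

## 5 Examples of estimators

Because $Z_n\le\sqrt n$, any event of $P_0$-probability $O(n^{-r/2})$ can be ignored when checking Corollary 1.

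**Example 1 (matching).** Let $|Y|\le1$ and $X\in\mathbb R^d$, with no ties among interpoint distances. Let $\hat Y_i$ be the mean outcome of the $k$ participants in the other arm who are nearest to participant $i$, where $k=o(n)$. Consider
$$\hat\Delta_n=\frac1n\sum_i(2A_i-1)(Y_i-\hat Y_i).$$
An arm has $k$ or fewer members with exponentially small probability, so this event can be ignored.

Switching participant 1 changes that participant's own term by at most 4. It changes any other term by at most $2/k$, and only if participant 1 is among its matches before or after the switch.

Following Stone (1977), cover $\mathbb R^d$ by finitely many cones with vertex $X_1$ and angular diameter below $60^\circ$. A control can be matched to participant 1 only if fewer than $k$ treated participants in the same cone are closer to $X_1$. Under simple randomization, the number of such controls in a cone is stochastically at most a sum of $k$ i.i.d. geometric variables. The same holds with the arms reversed.

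All moments of $Z_n$ are therefore bounded, uniformly in $k$. Any expansion (3) established for this estimator under simple randomization holds under all three designs. See Lin, Ding and Han (2023) for the i.i.d. theory of matching with $k\to\infty$.

**Example 2 (covariate-adjusted survival curves).** Let $U_i$ be the follow-up time and $\delta_i$ the event indicator. Estimators of the type proposed by M. Zhang (2015) are product integrals, over $[0,\tau]$, of an augmented hazard
$$d\hat\Lambda(t)=\frac{\sum_i\{A_i\delta_iI(U_i\in dt)-(A_i-\pi)\hat\alpha(dt,X_i)\}}{\sum_i\{A_iI(U_i\ge t)-(A_i-\pi)\hat\beta(t,X_i)\}},$$
where $\hat\alpha$ and $\hat\beta$ come from working models. Suppose that the following hold for both arms of participant 1, outside an event of $P_0$-probability $O(n^{-r/2})$ with $r>q$:

- The denominator is at least $cn$ on $[0,\tau]$.
- Uniformly in $x$, $\hat\alpha(\cdot,x)$ is bounded in total variation and $\hat\beta(\cdot,x)$ is bounded in supremum norm.
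- The switch changes both working fits by $O(1/n)$ in these norms, uniformly in $x$.

Then $\hat\Lambda$ is bounded, and changes by $O(1/n)$, in total variation. By the Duhamel equation (Gill and Johansen, 1990), its product integral changes by $O(1/n)$ uniformly in $t$. A uniform linear expansion under simple randomization, with $E_0\|IF\|<\infty$, therefore holds under all three designs. For working models that are stable in this sense, this gives the expansion conjectured by Wang et al. (2023).

## 6 Estimators computed from one arm

Balance is a relation between the two arms. An estimator that sees only one arm cannot exploit it, and needs no stability condition.

**Theorem 2.** Suppose that Assumption 1 holds, that the design enforces $q$ constraints, and that $\sum_sD_s=O_p(1)$. Fix an arm $a$. Let $T_m$ be a symmetric function of $m$ records that tends to zero in probability when the records are i.i.d. copies of $o(a,W)$. Then the same statistic, computed from the records in arm $a$, tends to zero in probability under the design.

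Suppose that an estimator is asymptotically linear, with influence function $\phi$, in i.i.d. samples from arm $a$. Apply Theorem 2 to its remainder. Since the arm has $n\pi_a+O_p(1)$ members, (3) holds under the design with $IF(O)=I(A=a)\phi(O)/\pi_a$.

Taking $T_m$ to be the supremum of the Kaplan–Meier remainder recovers the expansion in Theorem 2 of Wang et al. (2023) directly from its i.i.d. version. The loss of the martingale structure, which they identify as the main obstacle, plays no role. The argument applies equally to any i.i.d. expansion or convergence rate for interval-censored, competing-risks or shape-constrained estimators computed within an arm.

## 7 Many strata and small strata

The estimator in Section 2.2 has bounded sensitivity, so Theorem 1 does not extend to growing $K$. The following inequality takes its place. For a statistic $T$, define
$$\Gamma(T)=\Big\{\sum_{i=1}^n(\nabla_iT)^2\Big\}^{1/2}.$$

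**Theorem 3.** Suppose that Assumption 1 holds. Let $T$ be a symmetric statistic with $E_0|T|<\infty$, and let $r>K$ and $r\ge2$. For all $n$, $K$ and stratum sizes,
$$\big|E[T\mid\mathbf A,\mathbf S]-E_0[T\mid\mathbf S]\big|\le C_\pi\,\frac{r}{r-K}\,e^{\chi^2/r}\sqrt{K+\chi^2}\;E_0[\Gamma(T)^r\mid\mathbf S]^{1/r},\tag{6}$$
where $C_\pi$ depends only on $\pi$.

The design enters (6) only through the observed imbalance $\chi^2$.

**Corollary 2.** Let the distribution of $W$, the strata and $K$ depend on $n$. Suppose that Assumption 1 holds and that $\chi^2=O_p(K)$, as is always the case under stratified and biased-coin randomization. If (3) holds under simple randomization and
$$\sqrt K\,\big\{E_0\,\Gamma(R_n)^{2K}\big\}^{1/(2K)}\to0,\tag{7}$$
then (3) holds under the design.

The factor $\sqrt K$ cannot be improved.

**Proposition 2.** Consider stratified randomization with $\pi=1/2$ and blocks of size two.

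(a) Let $T$ be the first term on the right of (1). Whenever all $\nu_s\ge2$, both sides of (6) with $r=2K$ lie between absolute constant multiples of $K/\sqrt n$.

(b) Let the strata be equally likely, with $K\to\infty$ and $K=o(n)$. There are symmetric statistics $T_n$ with $\sqrt K\,\Gamma(T_n)\le1$ that tend to zero in probability under simple randomization, but not under the design.

## 8 Discussion

For a trial with a few large strata, our results suggest a short check before an existing estimator is used. If it is computed separately within each arm, its i.i.d. expansion applies. Otherwise, one should bound the effect of switching one participant's arm. Steps that divide by a measure of imbalance, as in Section 2.1, deserve particular attention. With many strata, bounded sensitivity is not enough, and leave-one-out constructions that are unbiased under simple randomization can acquire a bias of order $K/n$.

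The results have three limitations. Condition (4) is sharp for a class of estimators, but an individual estimator may violate it and still keep its influence function. Corollary 2 transfers the linear expansion only, and with small strata the variance of the linear term need not be (5). Finally, Proposition 1 covers minimization with squared imbalances and $\lambda<1$. We have not verified Definition 1 for deterministic minimization or other imbalance measures.

## Supplementary Material

Section A gives preliminaries and proves Proposition 1. Section B proves Theorem 1 and Corollary 1. Section C proves Theorem 2. Section D proves the results of Section 7.

### A Preliminaries and proof of Proposition 1

We use two standard consequences of Stirling's formula. Consider a multinomial vector with $m$ trials and fixed positive probabilities on $d+1$ cells. All its point probabilities are at most $Cm^{-d/2}$. Those within a fixed multiple of $\sqrt m$ of the mean are at least $cm^{-d/2}$.

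**Lemma 1.** Under Assumption 1, the conditional law of a symmetric statistic given $(\mathbf A,\mathbf S)$ depends only on the table $N$, and is the same for every design. If the statistic uses only the records in arm $a$, this law depends only on row $a$ of $N$.

*Proof.* Given $(\mathbf A,\mathbf S)$, the $W_i$ are independent, and $W_i$ has the law of $W$ given $S=S_i$. The records are therefore independent, with laws determined by the pairs $(A_i,S_i)$. By symmetry, only the number of occurrences of each pair matters. ∎

*Proof of Proposition 1.* For stratified and biased-coin randomization, take $B$ to be the identity. The vector $D$ is bounded for permuted blocks and is $O_p(1)$ for the biased coin (Efron, 1971). The stratum sizes are multinomial. This gives condition (i), and also $P(N=x)\le Cn^{-(K-1)/2}$, which is condition (ii).

For minimization, the marginal imbalances $m=(m_{jl})$ form a Markov chain. Its positive recurrence is due to Hu and Zhang (2020). We repeat the drift calculation because we need moments of the return time.

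Let $b_s$ be the indicator vector of the factor levels of stratum $s$, so that $m=2\sum_sD_sb_s$. The $b_s$ span a space of dimension $q=1+\sum_j(L_j-1)$. Let $B$ consist of $q$ linearly independent rows of the matrix with columns $b_s$. In the inner product weighted by the $\omega_j$, one step from $m$ to $m'$ satisfies
$$E[\|m'\|^2\mid m]-\|m\|^2=\sum_j\omega_j-2(2\lambda-1)\sum_sp_s|\langle m,b_s\rangle|\le C-c\|m\|.$$
The inequality holds because the last sum is a norm on the span of the $b_s$.

By concavity of the square root, $\|m\|$ has drift at most $-c$ outside a finite set. Its increments are bounded. Since $\lambda<1$, every finite sequence of strata and arms has positive probability, so 0 is reachable from every state. The geometric drift criterion, applied to $e^{\theta\|m\|}$ for small $\theta>0$, shows that the return time to 0 has an exponential moment (Meyn and Tweedie, 2009, Ch. 15).

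Split the trial into i.i.d. cycles at the returns to 0. Let $\mu$ be the mean cycle length, $\Xi_j$ the table after $j$ cycles, and $J_n$ the number of cycles completed by time $n$. Renewal theory gives
$$J_n=n/\mu+O_p(\sqrt n),\qquad N-\Xi_{J_n}=O_p(1).$$
Hence $BD$ and $\sum_sD_s$ are $O_p(1)$. The increment of $D$ over a cycle has finite variance, and has mean zero by the symmetry between the arms. Kolmogorov's maximal inequality gives $D=O_p(\sqrt n)$. This proves (i).

For (ii), we first show that the possible cycle increments affinely span the space $H$ of real tables with zero marginal imbalances. This space has dimension $2K-q$. Every nonnegative integer table in $H$ is a sum of possible increments. Such tables span $H$, because $H$ is defined by integer equations and contains the table of all ones. Moreover, the arm sequences $(1,0)$ and $(1,1,0,0)$ within one stratum are single cycles, with increments $v$ and $2v$. The affine hull therefore contains 0, and equals $H$.

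A lattice random walk whose steps affinely span $d$ dimensions has point probabilities at most $Cj^{-d/2}$ after $j$ steps (Esseen, 1968). Include in $\mathcal G_n$ the conditions $|J_n-n/\mu|\le C\sqrt n$ and $\|N-\Xi_{J_n}\|\le C$. Summing over the $O(\sqrt n)$ values of $J_n$ and the $O(1)$ values of $N-\Xi_{J_n}$ gives
$$P(N=x,\mathcal G_n)\le C\sqrt n\;n^{-(2K-q)/2},$$
which is (ii). ∎

### B Proofs of Theorem 1 and Corollary 1

Fix $\eta>0$ and the events $\mathcal G_n$ of Definition 1. Constants may depend on $\eta$. Choose a set $Q$ of $q$ strata whose columns in $B$ are linearly independent.

For a vector $u=(u_s)_{s\in Q}$ of nonnegative integers, let $x\oplus u$ be the table obtained from $x$ by moving $u_s$ participants of stratum $s$ from control to treatment. This operation adds $u$, padded with zeros, to $D$.

Call a table $x$ *central* if $|x_{as}-n\pi_ap_s|\le(C+1)\sqrt n$ for all $a,s$, with $C$ as in Definition 1. For large $n$, on $\mathcal G_n$, the table $N\oplus u$ is central whenever $\sum_su_s\le\sqrt n$. Every central table satisfies
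$$P_0(N=x)\ge cn^{-(2K-1)/2},\qquad \min_{a,s}x_{as}\ge cn.\tag{8}$$

Independently of the trial, run a Pólya urn that starts with one ball of each color $s\in Q$. Each drawn ball is returned with another of the same color. Let $\xi_\ell$ count the colors in the first $\ell$ draws. Then $\xi_\ell$ is uniform on the nonnegative integer vectors with sum $\ell$, so
$$P(\xi_\ell=u)\le\binom{\ell+q-1}{q-1}^{-1}\le\frac{(q-1)!}{(\ell+1)^{q-1}}.\tag{9}$$

**Lemma 2.** For large $n$, every integer $L\le\sqrt n$, and every function $f$ from tables to $[0,1]$,
$$\sum_{\ell=0}^{L-1}E[f(N\oplus\xi_\ell);\mathcal G_n]\le C\sqrt n\,\{E_0f(N)\}^{1/q}.$$

*Proof.* If $E_0f(N)=0$, then $f=0$ and there is nothing to prove. Otherwise let $\alpha>0$. The terms with $\ell+1<\alpha$ contribute at most $\alpha$.

For the other terms, fix a central table $y$. On $\mathcal G_n$, the equality $N\oplus u=y$ forces $\|BD(y)-Bu\|\le C$. By the choice of $Q$, this leaves a bounded number of vectors $u$. Each of them determines both $\ell$ and $N$. Hence (9), Definition 1(ii) and (8) give
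$$\sum_{\ell<L:\ \ell+1\ge\alpha}P(N\oplus\xi_\ell=y,\mathcal G_n)\le C\alpha^{1-q}n^{-(2K-1-q)/2}\le C\alpha^{1-q}n^{q/2}P_0(N=y).$$
Multiply by $f(y)$ and sum over $y$. The total is at most $\alpha+C\alpha^{1-q}n^{q/2}E_0f(N)$. Take $\alpha=\sqrt n\{E_0f(N)\}^{1/q}$. ∎

*Proof of Theorem 1(a).* Define
$$g(x)=E_0[\min(|R_n|,1)\mid N=x].$$
By hypothesis, $E_0g(N)\to0$. By Lemma 1, it suffices to prove that $Eg(N)\to0$.

We first bound the increments of $g$. For a central table $x$ and $s\in Q$, let
$$\mathcal E_{xs}=\{N=x,\ A_1=0,\ S_1=s\}.$$
Condition on this event under simple randomization. As in Lemma 1, switching participant 1 to treatment produces data with the conditional law belonging to $x\oplus e_s$, where $e_s$ is the unit vector for stratum $s$. Also,
$$\min(|\nabla_1R_n|,1)\le n^{-1/2}\big\{Z_n+|IF(o(1,W_1))-IF(o(0,W_1))|\big\}.$$
Given $\mathcal E_{xs}$, the variable $W_1$ has the law of $W$ given $S=s$. The last absolute value therefore has bounded conditional mean.

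Define $f_t(x)=\max_{s\in Q}P_0(Z_n>t\mid\mathcal E_{xs})$ for central $x$, and $f_t(x)=0$ otherwise. We have shown that, for central $x$ and $s\in Q$,
$$|g(x\oplus e_s)-g(x)|\le n^{-1/2}\Big\{C+\int_0^\infty f_t(x)\,dt\Big\}.\tag{10}$$
By exchangeability and (8), $P_0(\mathcal E_{xs})=P_0(N=x)\,x_{0s}/n\ge cP_0(N=x)$. It follows that
$$E_0f_t(N)\le CP_0(Z_n>t)\le CG(t/C).\tag{11}$$

Fix $\epsilon\in(0,1/2)$ and put $L=\lceil\epsilon\sqrt n\rceil$. On $\mathcal G_n$, summing (10) along the urn path gives, for each $\ell<L$,
$$g(N)\le g(N\oplus\xi_\ell)+n^{-1/2}\sum_{j<L}\Big\{C+\int_0^\infty f_t(N\oplus\xi_j)\,dt\Big\}.$$
Average over $\ell$ and take expectations. Apply Lemma 2 to $g$ and to each $f_t$, using (11) and the trivial bound $\sum_{j<L}f_t(N\oplus\xi_j)\le L$. For large $n$, this yields
$$E[g(N);\mathcal G_n]\le\frac C\epsilon\{E_0g(N)\}^{1/q}+C\epsilon+\int_0^\infty\min\{2\epsilon,\ CG(t/C)^{1/q}\}\,dt,$$
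where $C$ does not depend on $\epsilon$.

The first term vanishes as $n\to\infty$. The other two vanish as $\epsilon\to0$, by (4) and dominated convergence. Thus $\limsup Eg(N)\le\eta$, and $\eta$ was arbitrary. ∎

*Proof of Theorem 1(b).* We may assume that $G(t)\to0$. If it does not, replace $G(t)$ by $\min\{G(t),1/t\}$, for which the integral still diverges. For $v>0$, define
$$\varphi(v)=\sup\{t\ge0:G(t)>v^q\},\qquad\sup\emptyset=0.$$
This function is finite and nonincreasing, and it vanishes for $v\ge1$. By Fubini's theorem, $\int_0^\infty\varphi=\int_0^\infty G^{1/q}=\infty$. The divergence must occur at 0.

Put $a_n=n^{-1/4}$. Choose $b_n\to0$ slowly enough that $b_n>a_n$ and $H_n:=\int_{a_n}^{b_n}\varphi\to\infty$. For large $n$, define
$$v_n=\frac{\|BD\|}{\sqrt n},\qquad h_n(v)=\int_v^\infty\varphi(u)I(a_n\le u\le b_n)\,du,\qquad \check\Delta_n=\hat\Delta_n+\frac{h_n(v_n)}{\sqrt n}.$$
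For the finitely many remaining $n$, let $\check\Delta_n=\hat\Delta_n$.

Under the design, $v_n=O_p(n^{-1/2})$. Hence $\sqrt n(\check\Delta_n-\hat\Delta_n)=H_n$ with probability tending to one.

Under simple randomization, we claim that
$$P_0(v_n\le v)\le Cv^q\qquad\text{for all }v\ge a_n/2.\tag{12}$$
Except with exponentially small probability, $\nu_s\ge np_s/2$ for all $s$. Condition on such stratum sizes and on the counts outside $Q$. The event $v_n\le v$ then confines $(N_{1s})_{s\in Q}$ to at most $C(1+v\sqrt n)^q$ lattice points, each of probability at most $Cn^{-q/2}$. This proves (12). In particular, $P_0(\check\Delta_n\ne\hat\Delta_n)\le Cb_n^q\to0$.

It remains to check stability. A switch changes $v_n$ by at most $\kappa/\sqrt n$, where $\kappa$ is the largest norm of a column of $B$. Once $\kappa/\sqrt n\le a_n/4$, we have
$$\sqrt n\,|\nabla_1h_n(v_n)|\le\kappa\,\varphi(v_n/2)\,I(v_n\ge a_n/2).$$
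If the right side exceeds $t$, then $a_n/2\le v_n<2G(t/\kappa)^{1/q}$. This event is either empty or, by (12), has probability at most $CG(t/\kappa)$. The added term is therefore $G$-stable, and so is $\check\Delta_n$. ∎

*Proof of Corollary 1.* By Markov's inequality, the estimator is $G$-stable for $G(t)=\min(1,t^{-r})$. This function satisfies (4) when $r>q$.

Under stratified or biased-coin randomization, $n^{-1/2}\sum_iIF(O_i)$ converges in distribution to $N(0,V)$. This is Theorem 1 of Wang et al. (2023), applied with potential outcomes $IF(o(a,W))$, no missing data, and estimating function $Y-\Delta$.

For the last claim, take $G(t)=\{(e+t)\log(e+t)\}^{-q}$. The integral in (4) diverges, while $\int_0^\infty t^{q-1}G(t)\,dt<\infty$ for $q\ge2$. The counterexample from Theorem 1(b) thus has $\sup_nE_0Z_n^q<\infty$. ∎

### C Proof of Theorem 2

Take $a=1$; the other case is symmetric. Fix $\eta>0$. We may choose $\mathcal G_n$ so that it also implies $|\sum_sD_s|\le C$.

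Fix a value $k$ of the row $(N_{1s})_s$ that is possible on $\mathcal G_n$. On that event there are $O(n^{(K-q)/2})$ possibilities for $(N_{0s})_{s\notin Q}$. Given these, the constraint $\|BD\|\le C$ leaves $O(1)$ possibilities for $(N_{0s})_{s\in Q}$. Definition 1(ii) gives
$$P\big((N_{1s})_s=k,\mathcal G_n\big)\le Cn^{-(K-1)/2}.$$

The total $m=\sum_sk_s$ is within $C$ of $n\pi$, and $|k_s-mp_s|\le C\sqrt n$. An i.i.d. sample of size $m$ therefore has stratum counts $k$ with probability at least $cn^{-(K-1)/2}$. By Lemma 1, the statistic has the same conditional law given $k$ in the trial and in the i.i.d. sample. Writing $T$ for its value in the trial, we obtain
$$E[\min(|T|,1);\mathcal G_n]\le C\sum_{m:\,|m-n\pi|\le C}E_{\rm iid}\min(|T_m|,1).$$
The sum has a bounded number of terms, each tending to zero. Since $\eta$ was arbitrary, the theorem follows. ∎

### D Proofs of Theorem 3, Corollary 2 and Proposition 2

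Fix $\mathbf S$ and an assignment $\mathbf a=(a_1,\dots,a_n)$, with imbalances $D_s$ and $\chi^2$. In the two lemmas and the proof of Theorem 3, all expectations are conditional on $\mathbf S$, and constants depend only on $\pi$.

For $\rho\in[0,1]$, form a new assignment $\mathbf A^\rho$ as follows. Independently for each $i$, and independently of the $W_i$, keep $a_i$ with probability $\rho$ and otherwise replace it by a Bernoulli$(\pi)$ draw. Then $\rho=1$ gives $\mathbf a$ and $\rho=0$ gives simple randomization. We will use the following fact twice: if $a_i$ were itself Bernoulli$(\pi)$, the pair $(a_i,A_i^\rho)$ would be exchangeable.

**Lemma 3.** For $\rho<1$, the law of the table of $\mathbf A^\rho$ has density at most $C^K(1-\rho)^{-K/2}e^{\chi^2}$ with respect to its law under simple randomization.

*Proof.* The strata are independent, so consider one, with size $\nu\ge1$ and $k=\pi\nu+D_s$ treated participants. Let $b$ be the Binomial$(\nu,\pi)$ mass function. Let $p(k,j)$ be the probability that the number treated moves from $k$ to $j$. Exchangeability gives
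$$\frac{p(k,j)}{b(j)}=\frac{p(j,k)}{b(k)}.$$

The numerator on the right is a point probability of a sum of $\nu$ independent Bernoulli variables. Their total variance is $\sigma^2\ge\nu(1-\rho)\pi(1-\pi)$. The characteristic function of the sum has modulus at most $\exp\{-2\sigma^2\sin^2(\theta/2)\}$. Fourier inversion gives $p(j,k)\le C\{\nu(1-\rho)\}^{-1/2}$.

For the denominator, Stirling's formula and the bound of Kullback–Leibler divergence by chi-squared divergence give
$$b(k)\ge c\nu^{-1/2}e^{-\nu\,\mathrm{KL}(k/\nu\,\|\,\pi)}\ge c\nu^{-1/2}\exp\Big\{-\frac{D_s^2}{\nu\pi(1-\pi)}\Big\}.$$
Divide the two bounds and multiply over the nonempty strata. ∎

For $\rho<1$, define the weights
$$w_i=\frac{(a_i-\pi)-\rho(A_i^\rho-\pi)}{1-\rho^2},\qquad\text{so that }Ew_i=a_i-\pi.$$
A *cell* is a set $\{i:A_i^\rho=z,\ S_i=s\}$, where $z\in\{0,1\}$. Let $N^\rho_{zs}$ be its size and $\Omega_{zs}$ the sum of its weights.

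**Lemma 4.** With the convention $0/0=0$,
$$E\sum_{z,s}\frac{\Omega_{zs}^2}{N^\rho_{zs}}\le\frac{C(K+\chi^2)}{1-\rho}.$$

*Proof.* If $A_i^\rho=a_i$, then $|w_i|\le1$. Otherwise $|w_i|\le1/(1-\rho)$, and this case has probability at most $1-\rho$. Thus $E|w_i|\le2$ and $Ew_i^2\le2/(1-\rho)$.

Fix $z$ and a stratum $s$ of size $\nu\ge1$. Write $h(a_i)=E[w_iI(A_i^\rho=z)]$. If $a_i$ were Bernoulli$(\pi)$, exchangeability would give $E[a_i-\pi\mid A_i^\rho]=\rho(A_i^\rho-\pi)$, and hence $E[w_i\mid A_i^\rho]=0$. It follows that $\pi h(1)+(1-\pi)h(0)=0$, so
$$h(a_i)=\{h(1)-h(0)\}(a_i-\pi).$$
Therefore $|E\Omega_{zs}|\le4|D_s|$. By independence,
$$E\Omega_{zs}^2\le16D_s^2+\frac{2\nu}{1-\rho}.$$
The event $N^\rho_{zs}\ge\pi_z\nu/4$ thus contributes at most $C(1+D_s^2/\nu)/(1-\rho)$ to $E[\Omega_{zs}^2/N^\rho_{zs}]$.

On the complementary event, use $\Omega_{zs}^2/N^\rho_{zs}\le\sum_{i:S_i=s}w_i^2$. The size of the cell with participant $i$ omitted is independent of $w_i$, and it lies between $N^\rho_{zs}-1$ and $N^\rho_{zs}$. This event therefore contributes at most
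$$\frac{2\nu}{1-\rho}\,P\big(N^\rho_{zs}<\pi_z\nu/4+1\big).$$
Since $E(N^\rho_{zs}-\pi_z\nu)^2\le\nu/4+D_s^2$, Markov's inequality applied to $(|N^\rho_{zs}-\pi_z\nu|+1)^2$ bounds the probability by $C(\nu+D_s^2)/\nu^2$. The contribution is again at most $C(1+D_s^2/\nu)/(1-\rho)$. Sum over $z$ and $s$. ∎

*Proof of Theorem 3.* Let $F(\rho)$ be the expectation of $T$ under the assignment $\mathbf A^\rho$. By Assumption 1, the left side of (6) at $\mathbf A=\mathbf a$ is $|F(1)-F(0)|$.

This expectation is multilinear in the probabilities $P(A_i^\rho=1)=\pi+\rho(a_i-\pi)$. Since $\nabla_iT$ does not depend on $A_i^\rho$, it is independent of $w_i$. Hence, for $\rho<1$,
$$F'(\rho)=\sum_i(a_i-\pi)E\nabla_iT=E\sum_iw_i\nabla_iT.$$

By symmetry, $E[\nabla_iT\mid\mathbf A^\rho]$ takes a common value $\gamma_{zs}$ on each cell. Let $\bar\Gamma=E[\Gamma(T)\mid\mathbf A^\rho]$, which depends only on the table of $\mathbf A^\rho$. Jensen's inequality for the Euclidean norm gives $\sum_{z,s}N^\rho_{zs}\gamma_{zs}^2\le\bar\Gamma^2$. Apply the Cauchy–Schwarz inequality twice and use $r\ge2$:
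$$|F'(\rho)|=\Big|E\sum_{z,s}\Omega_{zs}\gamma_{zs}\Big|\le\Big(E\sum_{z,s}\frac{\Omega_{zs}^2}{N^\rho_{zs}}\Big)^{1/2}(E\bar\Gamma^r)^{1/r}.$$

Bound the first factor by Lemma 4. Bound the second by Lemma 3 and Jensen's inequality. Since $K/r<1$, we obtain
$$|F'(\rho)|\le C\sqrt{K+\chi^2}\;e^{\chi^2/r}\,(1-\rho)^{-1/2-K/(2r)}\,E_0[\Gamma(T)^r\mid\mathbf S]^{1/r}.$$
The integral of $(1-\rho)^{-1/2-K/(2r)}$ over $[0,1]$ is $2r/(r-K)$, which proves (6). ∎

*Proof of Corollary 2.* For permuted blocks, $D_s$ is the centered hypergeometric count of one incomplete block. For the biased coin, each assignment increases the conditional mean of $D_s^2$ by at most $1/4$. In both cases $E[D_s^2\mid\mathbf S]\le\nu_s\pi(1-\pi)$, so $E\chi^2\le K$.

Apply Theorem 3 with $r=2K$ and $T=\min(|R_n|,1)$, for which $\Gamma(T)\le\Gamma(R_n)$. This gives
$$E[T\mid\mathbf A,\mathbf S]\le E_0[T\mid\mathbf S]+O_p(\sqrt K)\,E_0[\Gamma(R_n)^{2K}\mid\mathbf S]^{1/(2K)}.$$
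The law of $\mathbf S$ does not depend on the design. The first term on the right is therefore $o_p(1)$ by hypothesis. The second is $o_p(1)$ by (7) and Jensen's inequality. Since $0\le T\le1$, it follows that $ET\to0$. ∎

*Proof of Proposition 2.* (a) We have $E_0[T\mid\mathbf S]=0$, while $T\ge K/\sqrt n$ and $\chi^2\le K$ under the design. Moreover,
$$\nabla_iT=-\frac{4x_i}{\sqrt n\,(\nu_{S_i}-1)},$$
so (2) gives $\Gamma(T)^2\le C(\chi^2+K)/n$ for every assignment.

Under simple randomization, $\chi^2$ is a sum of $K$ independent squares of normalized Rademacher sums. Hence $E_0[e^{\chi^2/4}\mid\mathbf S]\le2^{K/2}$. The inequality $y^K\le(4K/e)^Ke^{y/4}$ then gives $E_0[(\chi^2)^K\mid\mathbf S]^{1/K}\le CK$. The right side of (6) is therefore at most $CK/\sqrt n$, and the left side is at least $K/\sqrt n$.

(b) Let
$$T_n=\frac1{\sqrt{nK}}\sum_s\big(E_0[\,|D_s|\mid\mathbf S]-|D_s|\big).$$
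Then $|\nabla_iT_n|\le(nK)^{-1/2}$, so $\sqrt K\,\Gamma(T_n)\le1$. Under simple randomization, $T_n$ has mean zero and variance at most $1/(4K)$.

Khintchine's inequality gives $E_0[\,|D_s|\mid\mathbf S]\ge c\sqrt{\nu_s}$, while $|D_s|\le1/2$ under the design. Since $n/K\to\infty$, with probability tending to one at least half of the strata have $\nu_s\ge n/(2K)$. On that event, $T_n\ge c-\sqrt{K/n}/2$, which is bounded away from zero for large $n$. ∎
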